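# PinVote: When Exact Differentially Private Federated Optimization Is Easy, Exponentially Hard, or Impossible

Claude

*Autonomous unpublished manuscript*

## Abstract

Redundant objectives allow a federated system to find its exact optimum despite Byzantine agents. We determine when they also allow this optimum to be published under $(\epsilon,\delta)$-differential privacy, and at what cost in gradient queries. Consider $N$ agents with smooth convex objectives on $\mathbb R^d$, of which $f$ are Byzantine. Let $\kappa$ be the condition number, $R$ the redundancy, and $t=\epsilon^{-1}\ln(1/\delta)$.

If $N\gtrsim\kappa(f+t)$, the proposed algorithm, PinVote, reaches any prescribed accuracy in polynomial time. The number of agents it needs depends on neither the dimension nor the accuracy. If $N\lesssim\kappa t$ and $R\lesssim t$, the task is impossible. If $N\lesssim\kappa t$ and $f\lesssim t\lesssim R\le N/64$, it is possible, but its query complexity is $(1+\min\{d,N\}/R)^{\Theta(t)}$, up to factors polynomial in $N$, $d$, $1/\delta$ and the number of bits of precision.

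The exponential cost is caused by privacy alone. On a family with constant condition number, tolerating $\Omega(N)$ Byzantine agents takes $O(N^2)$ gradient queries, while privacy is achievable but takes $2^{\Omega(N)}$.

**Keywords:** Federated optimization, Differential privacy, Byzantine robustness, Oracle complexity

## 1. Introduction

In federated optimization, a coordinator minimizes a sum of objectives held by different agents. When $f$ agents may lie, the exact minimizer is recoverable precisely under $2f$-redundancy, which says that deleting $2f$ agents does not move it [2, 3]. This condition also looks favorable for differential privacy (DP), because no single agent influences the answer.

Lu and Wu [1] accordingly ask for DP, Byzantine robustness and exact optimality together. Their algorithm, DPF-SGD, combines private step sizes, decaying noise and an elimination filter. Their analysis does not establish this combination. The noise needed for privacy grows with the horizon, whereas the convergence proof keeps its variance fixed. In addition, their Lemma 2 fails for $x_k=1$ and $\alpha_k=\beta_k=1/(k+1)$.

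Their question remains: when does redundancy make exact optimization private, and is privacy then as cheap as robustness?

**Our contribution.** We answer both parts for a trusted coordinator.

- **Exact optimality in polynomial time.** With $N=O(\kappa(f+t))$ agents, PinVote attains every accuracy $\alpha$ on the same privacy budget, in time polynomial in $N$, $d$ and $\log(1/\alpha)$. It uses only gradient directions, so private step sizes may be arbitrary.
- **An exponential barrier.** The threshold $N\asymp\kappa t$ is optimal. Below it, extra redundancy restores solvability, but at an exponential query cost whose exponent we determine up to a constant factor.
- **A separation from robustness.** The hard instances have an efficient exact Byzantine-robust algorithm. Hence no general conversion from robustness to privacy preserves polynomial gradient complexity, even for well-conditioned convex problems.
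- **Limits of the formulation.** Exactness is impossible with pure DP. For small $\delta$ it is also impossible with public messages, or when one private sequence of iterates must converge to the optimum.

Section 2 discusses earlier work, and Section 3 states the model and main theorem. Section 4 constructs PinVote. Sections 5 and 6 analyze its accuracy and privacy, and Section 7 proves the lower bounds.

## 2. Related Work

### 2.1. Accuracy and Cost of Private Optimization

Pure DP is known to preclude exact average consensus [4]. For stochastic losses with a common minimizer and quadratic growth, Asi et al. [5] obtain nearly exponential rates. Their $(\epsilon,\delta)$ sample bound contains the factor $\sqrt d\log(1/\alpha)$. Our bound for the finite-sum problem contains neither $d$ nor $\alpha$. Menart and Nikolov [6] prove polynomial lower bounds for optimization through private oracles. We know of no earlier superpolynomial gradient lower bound for convex optimization that is caused by privacy.

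Our algorithm builds on sample-and-aggregate [7] and stability-based release [8, 9]. Its score within each group is the hitting number that Steinke and Steinke [10] use with covering designs, following [11, 12]. Computing this number is potentially intractable in general. Brown, Linder, Majid and Singhal obtain polynomial time for monotone statistics (see [10, Section 2.4]). We obtain it without monotonicity, by proving that convexity allows groups of logarithmically many blocks.

The closest lower bounds are those of [10, 12], which show that privately evaluating an arbitrary black-box function of a dataset can need exponentially many evaluations. Like them, we combine a hidden alternative with a packing argument [13]. Here the statistic is fixed to be the minimizer of a strongly convex sum, and every summand can be differentiated at any point. The difficulty is to hide the alternative despite convexity.

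### 2.2. Byzantine Robustness and Privacy

Gupta, Doan and Vaidya [3] obtain exact linear convergence without privacy when $f/N\lesssim1/\kappa$. Error bounds for learning that is both private and robust appear in [14, 15, 16]. Robust estimators can be made private by transformations that are inefficient in general [8, 17, 18]. Corollary 1 shows that such inefficiency is unavoidable in the gradient model.

## 3. Preliminaries and Problem Formulation

### 3.1. Preliminaries

Two inputs are *adjacent* if they differ in one agent. An algorithm is $(\epsilon,\delta)$-DP if its output laws on adjacent inputs satisfy $\mathbb P(E)\le e^\epsilon\mathbb P'(E)+\delta$ for every event $E$. Adding $\mathrm{Lap}(\Delta/\epsilon)$ noise to a number of sensitivity $\Delta$ is $(\epsilon,0)$-DP [19].

Except in Section 4.1, we assume $0<\epsilon\le1$ and $0<\delta\le\epsilon^2/100$. Put
$$t=\epsilon^{-1}\ln(1/\delta)>4,\qquad k=2f+\lceil4t\rceil+2,\qquad D=\min\{d,N\}.$$
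For inputs that differ in $u\le t/2$ agents, iterating the definition gives
$$\mathbb P(E)\le e^{\epsilon u}\mathbb P'(E)+\delta e^{\epsilon u}/\epsilon\le\delta^{-1/2}\,\mathbb P'(E)+\tfrac1{10}.\tag{1}$$
Unmarked norms are Euclidean.

### 3.2. System Model

Agent $i\in[N]$ holds $q^i:\mathbb R^d\to\mathbb R$. The honest agents form a fixed, unknown set $\mathcal H$ with $|\mathcal H|\ge N-f$.

A *query* sends one point $w$ to one agent. An honest agent replies with $\lambda\nabla q^i(w)$, where the private step size $\lambda>0$ may change at every query. Thus $\mathcal T$ local gradient steps count as $\mathcal T$ queries. Our lower bounds hold even when $\lambda=1$. Time is measured in arithmetic operations.

**Assumption 1 (Smoothness).** The honest objectives are convex, have $1$-Lipschitz gradients, and share a minimizer $w^*\in[-1,1]^d$. Write $\psi_i=q^i-q^i(w^*)$.

**Assumption 2 (Strong convexity).** The function $\frac1N\sum_{i\in\mathcal H}q^i$ is $(1/\kappa)$-strongly convex.

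**Assumption 3 ($R$-redundancy).** For an integer $R<N$ and a known $\nu\in(0,1]$, every $S\subseteq\mathcal H$ with $|S|\ge N-R$ satisfies
$$\sum_{i\in S}\psi_i(w)\ge\frac\nu2\|w-w^*\|^2\quad\text{for all }w.$$

Up to normalization, Assumptions 1 and 2 hold in the setting of [3], where redundancy implies the common minimizer. Individual objectives need not be strongly convex. Assumption 3 makes redundancy quantitative, and $\nu$ enters our bounds only through $\log(1/\nu)$. An instance is *valid* if it satisfies all three assumptions.

### 3.3. Threat Model

For accuracy, Byzantine agents may collude, see everything, and reply adaptively.

For privacy we use the central model: the coordinator is trusted, and the published model is protected. Each agent, honest or not, is represented by an arbitrary fixed map from query points to reply directions. Adjacent inputs differ in one map. As in [1], privacy is required for all adjacent inputs, whether or not they are valid.

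We do not protect the queries that agents see, or information that faulty agents relay from those queries. Our lower bounds require privacy only on convex $1$-smooth inputs, and they carry over to stronger threat models.

### 3.4. Design Objectives

An algorithm is *$\alpha$-accurate* if, on every valid instance, it outputs a point within distance $\alpha$ of $w^*$ with probability at least $2/3$. *Exact optimality* means that this is achieved for every $\alpha\in(0,1]$ with the same $N,R,\epsilon,\delta$. If $w^*$ is rational with a known bound on its denominators, rounding then returns $w^*$ itself.

**Theorem 1 (Main theorem).** Let $\mathrm{poly}$ denote a polynomial in $N$, $d$ and $\log(2/(\nu\alpha))$.

1. If $N\ge192\kappa k$, there is an $(\epsilon,\delta)$-DP, $\alpha$-accurate algorithm running in time $\mathrm{poly}$. Assumption 3 is not needed, and one may set $\nu=1$.
2. If $R\ge k$, there is an $(\epsilon,\delta)$-DP, $\alpha$-accurate algorithm. If $R\ge49k$, there is one running in time $\mathrm{poly}\cdot(1+D/R)^{O(f+t)}$.
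3. Let $N\le\kappa t/8$, $t\le R\le N/64$ and $\nu\le1/(5d)$. Even for $f=0$, any $(\epsilon,\delta)$-DP, $1$-accurate algorithm making at most $Q$ expected queries on valid instances satisfies
$$DQ+1\ge\frac{\sqrt\delta}{34}\Big(1+\frac DR\Big)^{t/370}.$$
4. If $N\le\kappa t/8$, $R\le t/4$ and $\alpha\le\sqrt\delta/2$, no $(\epsilon,\delta)$-DP algorithm is $\alpha$-accurate, even for $f=0$.

Parts 1 and 2 follow from Theorems 3 and 4. Parts 3 and 4 are proved in Section 7. We have not optimized the constants.

## 4. Proposed PinVote

### 4.1. Why the Requirements of DPF-SGD Must Be Relaxed

Our formulation differs from [1] in three ways: $\delta>0$, messages are not public, and $\alpha$ is chosen in advance. Each change is necessary.

The first two follow from a packing argument. For public messages, the argument reflects the known weakness of approximate DP in the local model [20].

**Proposition 1.** Fix $N$ and $\epsilon$, and suppose one of the following holds.

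- (a) The output is $(\epsilon,0)$-DP.
- (b) Agents use independent coins, and the entire finite transcript, including the output, is $(\epsilon,\delta)$-DP with $\delta\le1/(6N)$.

Then, for small enough $\alpha$, the algorithm is not $\alpha$-accurate on all instances $q^1=\dots=q^N=\frac12\|w-z\|^2$.

*Proof.* Let $\mathbb P_z$ be the law on this instance, and let $\mathbb P_\circ$ be the law when all objectives vanish. We show that
$$\mathbb P_\circ(\|\text{output}-z\|\le\alpha)\ge(2e^\epsilon)^{-N}/3\quad\text{for every }z.$$
This is impossible for small $\alpha$, since arbitrarily many of these events are disjoint. In case (a), the inequality is group privacy.

In case (b), the transcript density is a common factor times one factor per agent. Let $a_i$ and $b_i$ be agent $i$'s factors under the quadratic and zero objectives, and let $E_i=\{a_i>2e^\epsilon b_i\}$. Replacing only agent $i$'s objective gives $\mathbb P_z(E_i)\le\frac12\mathbb P_z(E_i)+\delta$. Hence $\mathbb P_z(\bigcup_iE_i)\le2N\delta\le1/3$. Outside this union, $d\mathbb P_z\le(2e^\epsilon)^Nd\mathbb P_\circ$. ∎

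**Theorem 2.** Let $\epsilon<1/4$ and $\delta\le1/(50N^2)$. Suppose an algorithm publishes $w_1,w_2,\dots$, each after finitely many gradient queries, and the published sequence is $(\epsilon,\delta)$-DP. Then it fails to converge almost surely to $w^*$ on some instance with $d=1$, $f=0$ and $N$ identical objectives that are $1$-smooth and $\frac13$-strongly convex.

Appendix A contains the proof.

### 4.2. Overview of PinVote

PinVote solves the problem on many subsets of agents. A subset that contains no Byzantine agent and determines $w^*$ returns essentially the same point as every other such subset. After rounding to a common grid, these subsets cast identical votes. Noise is used only to decide whether the winning vote may be published.

Set
$$\rho=\frac{\alpha}{20d^{3/2}},\qquad\eta=\frac{\nu\rho^2}{8N},\qquad\sigma=\frac{\eta}{12\sqrt d}.$$

### 4.3. Construction of PinVote

#### 4.3.1. Training on a Subset

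The *direction* of a reply is its unit vector, or $0$ if the reply is zero. The procedure $\mathrm{Solve}(U)$ runs the central-cut ellipsoid method [21], starting from the ball of radius $2\sqrt d$ about the origin. At the current center $x$ it acts as follows.

1. If $\|x\|>2\sqrt d$, keep the halfspace $\{w:\langle x,w-x\rangle\le0\}$ and move to the next center.
2. Otherwise, ask each $i\in U$ for its direction $u_i$ at $x$ and its direction $u_i'$ at $x-2\sigma u_i$. Agent $i$ *objects* if $\langle u_i,u_i'\rangle>1/2$.
3. If nobody objects, return $x$. Otherwise keep $\{w:\langle u_i',w-x\rangle\le0\}$ for the first objecting agent $i$.

After $\lceil2d(d+1)\ln(2\sqrt d/\sigma)\rceil+1$ cuts, the procedure returns $\bot$.

#### 4.3.2. Voting and Publication

> **Algorithm 1: PinVote**
>
> **Input:** $\alpha,\epsilon,\delta,\nu$, and positive integers $G$ and $B>b$.
>
> 1. Create $G$ groups of $B$ blocks each. Assign each agent independently to a uniformly random block.
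> 2. Draw a uniformly shifted grid of cubical cells of side $\alpha/\sqrt d$.
> 3. For each group $g$ and each $X\subseteq[B]$ with $|X|=b$, let $U(g,X)$ consist of the agents of group $g$ outside the blocks $X$. Let $c(g,X)$ be the cell containing $\mathrm{Solve}(U(g,X))$, or $\bot$ if that run fails.
> 4. Give each cell $c$ the score $S(c)=\sum_gh_g(c)$, where
> $$h_g(c)=\min\{|Y|:\ Y\subseteq[B],\ \text{no }X\supseteq Y\text{ with }|X|=b\text{ has }c(g,X)=c\}.\tag{2}$$
> 5. Let $\hat c$ maximize $S$, with ties broken by a fixed rule. Let $\Gamma=S(\hat c)-\max_{c\ne\hat c}S(c)$.
> 6. Publish the center of $\hat c$ if $\Gamma+\mathrm{Lap}(2/\epsilon)>2+2t$. Otherwise publish $\bot$.

There are $M=G\binom Bb$ runs, each taking time $\mathrm{poly}$. Cells that receive no vote have score zero. For any other cell, we compute (2) by listing all subsets of the sets $X$ that vote for it, and finding the least size at which some subset of $[B]$ is missing. When $B\ge2b$ we have $2^b\le M$, so the total time is $\mathrm{poly}\cdot M^{O(1)}$.

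## 5. Convergence Analysis

For $i\in\mathcal H$, let $C_i=\{w:\psi_i(w)\le\eta\}$. These sets are closed, convex and contain $w^*$. A set $U\subseteq\mathcal H$ *pins* if every $w\in C_U:=\bigcap_{i\in U}C_i$ satisfies $\|w-w^*\|_\infty<\rho$.

Since $N\eta<\nu\rho^2/2$, Assumption 3 implies that
$$\|w-w^*\|\ge\rho\ \Longrightarrow\ w\text{ lies in fewer than }N-R\text{ of the sets }C_i.\tag{3}$$

**Lemma 1.** If $U\subseteq\mathcal H$, then $\mathrm{Solve}(U)$ returns a point of $C_U$.

*Proof.* Suppose agent $i$ objects, and put $x'=x-2\sigma u_i$. Convexity gives $\langle u_i',x'-w^*\rangle\ge0$, so
$$\langle u_i',x-w^*\rangle\ge2\sigma\langle u_i',u_i\rangle>\sigma.$$
Thus this cut retains the ball of radius $\sigma$ about $w^*$, and so do the cuts of step 1. Each cut multiplies the ellipsoid's volume by at most $e^{-1/(2d+2)}$ [21]. Therefore the procedure returns some $x$ before reaching its limit.

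If $\|\nabla q^i(x)\|>4\sigma$, then $\|\nabla q^i(x')-\nabla q^i(x)\|\le2\sigma<\frac12\|\nabla q^i(x)\|$. The two gradients then make an angle below $30^\circ$, and $i$ objects. So at the returned point, every $i\in U$ satisfies
$$\psi_i(x)\le\|\nabla q^i(x)\|\,\|x-w^*\|\le4\sigma\cdot3\sqrt d=\eta.\qquad∎$$

### 5.1. Random Subsets Pin

A *$p$-sample* contains each honest agent independently with probability $p<1$. For quadratic objectives, a bound of the following kind comes from the matrix Chernoff inequality [22]. General convex objectives need a different argument.

**Lemma 2.** Under Assumptions 1 and 2 with $\kappa\le N$, a $p$-sample fails to pin with probability at most $2d^2(1-p)^{N/(8\kappa)}$.

*Proof.* Let $v$ be the projection of $w$ onto $C_i$. Smoothness gives $\|\nabla\psi_i(v)\|^2\le2\psi_i(v)\le2\eta$, and therefore
$$\psi_i(w)\le\psi_i(v)+\|\nabla\psi_i(v)\|\|w-v\|+\tfrac12\|w-v\|^2\le2\eta+\operatorname{dist}^2(w,C_i).$$
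Sum over $\mathcal H$, and use Assumption 2 and $\eta\le\rho^2/(8\kappa)$. This yields
$$\sum_{i\in\mathcal H}\operatorname{dist}^2(w,C_i)\ge\frac N{4\kappa}\|w-w^*\|^2\quad\text{whenever }\|w-w^*\|\ge\rho.\tag{4}$$

Fix a signed coordinate vector $e$. Let $x(U)$ be the point nearest to $w^*$ in
$$C_U\cap\{w:\langle e,w-w^*\rangle=\rho\}.$$
Put $W(U)=\|x(U)-w^*\|^2$, with $W(U)=\infty$ if this set is empty. Let $\varphi(U)=\rho^2/W(U)$, so that $\varphi(\emptyset)=1$.

Suppose $W(U)<\infty$, and let $\Delta_i=\operatorname{dist}^2(x(U),C_i)$. We have $\Delta_i\le W(U)$ because $w^*\in C_i$, and $\Delta_i=0$ for $i\in U$. The Pythagorean inequality for convex projections gives $W(U\cup\{i\})\ge W(U)+\Delta_i$. Hence, by (4),
$$\sum_{i\in\mathcal H\setminus U}\big(\varphi(U)-\varphi(U\cup\{i\})\big)\ge\varphi(U)\sum_{i\in\mathcal H}\frac{\Delta_i}{2W(U)}\ge\frac N{8\kappa}\varphi(U).$$
The outer inequality also holds when $\varphi(U)=0$.

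Let $F(p)=\mathbb E\varphi(U)$ for a $p$-sample $U$. Differentiating this polynomial gives
$$(1-p)F'(p)=\mathbb E\sum_{i\in\mathcal H\setminus U}\big(\varphi(U\cup\{i\})-\varphi(U)\big)\le-\frac N{8\kappa}F(p).$$
Thus $F(p)\le(1-p)^{N/(8\kappa)}$.

If $U$ does not pin, convexity gives a point $w\in C_U$ with $\|w-w^*\|_\infty=\rho$. Then $\varphi(U)\ge1/d$ for one of the $2d$ choices of $e$. Markov's inequality and a union bound finish the proof. ∎

**Lemma 3.** Under Assumptions 1 and 3 with $R'=R-f\ge1$, a $p$-sample fails to pin with probability at most $2d\,(1+D/R')^{3R'}(1-p)^{R'/2}$.

The proof, in Appendix B, uses the random sampling method of Clarkson and Shor [23].

### 5.2. Accuracy and Running Time

**Theorem 3.** With suitable parameters, PinVote is $\alpha$-accurate in each of the following cases.

- (a) If $N\ge192\kappa k$, with $M=O(k^2d^2)$.
- (b) If $R\ge49k$, with $M=O\big(k^2d\,(1+D/R)^{147k}\big)$.
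- (c) If $R\ge k$, with $M=\binom Nk$, when step 1 gives each agent its own block.

In (a) and (b), $B\ge2b$.

*Proof.* **Step 1: Pinning suffices.** Suppose $Gb\ge k$ and every set $U(g,X)\cap\mathcal H$ pins. The box $\|w-w^*\|_\infty\le\rho$ lies in a single cell $c^*$, except with probability at most $2d^{3/2}\rho/\alpha=1/10$. Assume that it does.

Let $F_g$ be the set of blocks of group $g$ that contain a Byzantine agent. By Lemma 1, $c(g,X)=c^*$ whenever $X\supseteq F_g$. This has two consequences.

- For $c\ne c^*$, the set $Y=F_g$ is admissible in (2). So $h_g(c)\le|F_g|$.
- Any $Y$ with $|Y\cup F_g|\le b$ extends to a set $X$ voting for $c^*$. So $h_g(c^*)\ge b+1-|F_g|$.

Summing over groups gives $\hat c=c^*$ and $\Gamma\ge k-2f\ge2+4t$. The center of $c^*$ is within $\alpha$ of $w^*$, and it is published except with probability $\delta/2$.

Part (c) now follows from (3), with $G=1$, $B=N$ and $b=k$. Here only the subsets without Byzantine agents need to pin, and each of them has $N-k\ge N-R$ members. For (a) and (b), it remains to make all subsets pin with probability at least $9/10$.

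**Step 2: Choice of blocks.** Suppose every $p$-sample fails to pin with probability at most $A(1-p)^a$, where $A\ge1$ and $a\ge24k$. Put
$$\Lambda=\lceil(8k/a)\ln(10kA)\rceil.$$
Each set $U(g,X)\cap\mathcal H$ is a $p$-sample with $p=(B-b)/(GB)$.

- If $\Lambda\le k$, take $G=\lceil k/\Lambda\rceil$, $b=\Lambda$ and $B=2\Lambda$. Then $M\le k4^\Lambda$ and $p\ge\Lambda/(4k)$.
- If $\Lambda>k$, take $G=1$, $b=k$ and $B=k\lceil e^{\Lambda/k}\rceil$. Then $M\le(eB/k)^k\le(2e)^ke^\Lambda$ and $1-p\le e^{-\Lambda/k}$.

In both cases $Gb\ge k$, $M\le ke^{3\Lambda}$ and $1-p\le e^{-\Lambda/(4k)}$. The probability that some subset fails to pin is therefore at most
$$kA\,e^{3\Lambda-a\Lambda/(4k)}\le kA\,e^{-a\Lambda/(8k)}\le\tfrac1{10}.$$
Moreover, $M\le e^3k(10kA)^{24k/a}$.

**Step 3: Substitution.** For (a), Lemma 2 supplies $A=2d^2$ and $a=N/(8\kappa)\ge24k$.

For (b), we have $R'\ge48R/49\ge48k$. Lemma 3 supplies $A=2d(1+D/R')^{3R'}$ and $a=R'/2$. Bernoulli's inequality gives $(1+D/R')^{144k}\le(1+D/R)^{147k}$. ∎

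## 6. Privacy Analysis

**Theorem 4.** PinVote is $(\epsilon,\delta)$-DP for all choices of $G$, $B$, $b$ and $\alpha$.

*Proof.* Fix the blocks and the grid, which do not depend on the input. Change one agent, lying in block $\beta$ of group $g$. Votes in other groups are unchanged, and so is $c(g,X)$ whenever $\beta\in X$.

If $Y$ is admissible in (2) for one input, then $Y\cup\{\beta\}$ is admissible for the other. Hence every score changes by at most $1$, and $\Gamma$ changes by at most $2$.

If the two inputs have the same $\hat c$, the claim follows from the Laplace mechanism. Otherwise both gaps are at most $2$. Each input then publishes a point with probability at most $\mathbb P(\mathrm{Lap}(2/\epsilon)>2t)=\delta/2$, so the two output laws are within total variation distance $\delta$. ∎

## 7. Lower Bounds

Throughout this section $N\le\kappa t/8$, which implies $\lceil N/\kappa\rceil\le t/4$.

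### 7.1. Too Little Redundancy

*Proof of Theorem 1, part 4.* Give $\max\{R+1,\lceil N/\kappa\rceil\}\le t/2$ agents the objective $\frac12\|w-z\|^2$, and give the others the zero objective. This instance is valid for every $z\in[-1,1]^d$.

By (1), on the all-zero input the algorithm outputs a point within $\alpha$ of $z$ with probability greater than $\sqrt\delta/2$. There are at least $1/\alpha\ge2/\sqrt\delta$ disjoint balls of this kind, a contradiction. ∎

### 7.2. The Hard Instances

Assume $t\le R\le N/64$, and set
$$n=\min\{d,\lfloor N/4\rfloor\},\quad m=\Big\lceil\frac{16R}n\Big\rceil,\quad r=\Big\lfloor\frac Rm\Big\rfloor,\quad s=\Big\lfloor\frac t{4m}\Big\rfloor,\quad\chi=\frac{mn}{8R}\ge2.$$
We work in $\mathbb R^n$. If $d>n$, add half the squared norm of the remaining coordinates to every objective.

Let $d_H$ denote Hamming distance on $\{\pm1\}^n$. For nonempty $Z\subseteq\{\pm1\}^n$, define
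$$b_Z(y)=n-2\min\{r,d_H(y,Z)\},\qquad K_Z=\{w:\langle y,w\rangle\le b_Z(y)\ \text{ for all }y\in\{\pm1\}^n\}.$$
The polytope $K_Z$ contains $Z$ and grows with $Z$.

For $z\in\{\pm1\}^n$, the instance $\mathcal P(z,Z)$ has three kinds of agents:

- $\lceil N/\kappa\rceil$ *informed agents* hold $\frac12\|w-z\|^2$.
- For each $j\in[n]$, $m$ *coordinate agents* hold $\frac12(w_j-z_j)^2$.
- All the rest, the *polytope agents*, hold $\frac12\operatorname{dist}^2(w,K_Z)$.

Since $mn\le16R+n\le N/2$, there are more than $R$ polytope agents. Write $\mathcal P_z=\mathcal P(z,\{z\})$.

On $\mathcal P_z$ the optimum is redundant, so it must be published. If $Z$ contains many nearby points, a few agents decide which of them is optimal, so the optimum cannot be published reliably. We will show that gradients do not distinguish these two situations, even for an algorithm that already knows $z$.

**Lemma 4.** The instance $\mathcal P_z$ is valid, with $f=0$, $w^*=z$ and $\nu=1/(5n)$.

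*Proof.* All objectives are convex, $1$-smooth and minimized at $z$. The informed agents supply Assumption 2.

Delete at most $R$ agents. A polytope agent remains, and the set $T$ of coordinates that lose all their coordinate agents has $|T|\le r$. Let $v=w-z$. Choose $y\in\{\pm1\}^n$ that agrees with the signs of $v$ on $T$ and with $z$ elsewhere. Then $b_{\{z\}}(y)=\langle y,z\rangle$, so
$$\sqrt n\operatorname{dist}(w,K_{\{z\}})\ge\langle y,v\rangle\ge\|v\|_1-2\|v_{T^c}\|_1\ge\|v\|-2\sqrt n\|v_{T^c}\|.$$
By Cauchy–Schwarz, $\|v\|^2\le5n\big(\operatorname{dist}^2(w,K_{\{z\}})+\|v_{T^c}\|^2\big)$. This gives Assumption 3. ∎

**Lemma 5.** Let $s\ge1$ and fix $y,z\in\{\pm1\}^n$. Obtain $z'$ from $z$ by $2s$ successive flips of independent, uniformly random coordinates. Each of the following events has probability at most $\chi^{-s/2}$:

- (a) $d_H(y,z')<\min\{r,d_H(y,z)\}$;
- (b) $d_H(z,z')\le s$.

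*Proof.* In (a), the walk stays within distance $r+2s$ of $y$, and at least $s$ of its steps move toward $y$. From such a position, a step moves toward $y$ with probability at most $(r+2s)/n\le3R/(2mn)$. A union bound over the positions of these steps gives $4^s(3R/(2mn))^s\le\chi^{-s}$.

In (b), at least $s/2$ steps move toward $z$, each with conditional probability at most $2s/n$. The probability is at most $4^s(2s/n)^{s/2}=(32s/n)^{s/2}$. This is at most $\chi^{-s/2}$ because $s\le R/(4m)$. ∎

### 7.3. The Exponential Lower Bound

**Theorem 5.** Suppose an $(\epsilon,\delta)$-DP algorithm makes at most $Q$ expected queries on every $\mathcal P_z$, and outputs a point within $\sqrt s$ of $z$ with probability at least $2/3$. Then
$$nQ+1\ge\frac{\sqrt\delta}{24}\,\chi^{s/2}.\tag{5}$$
This holds even if queries also return function values.

*Proof.* For $s=0$, (5) holds for every algorithm. Assume $s\ge1$, and put $\pi=\chi^{-s/2}$ and $J=\lceil10/\sqrt\delta\rceil$.

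**Step 1: A random cluster.** Draw $z^0$ uniformly from $\{\pm1\}^n$. For each $j\in[J]$ independently, obtain $z^j$ from $z^0$ by $s$ random flips. Let $Z=\{z^1,\dots,z^J\}$.

Because $z^0$ is uniform, each $z^j$ is independent of all the flip locations. Consequently, conditional on $z^j$, each $z^l$ with $l\in[J]\setminus\{j\}$ is distributed as the endpoint of the walk in Lemma 5 started at $z^j$.

**Step 2: The cluster is hidden.** Fix $j$ and run the algorithm on $\mathcal P_{z^j}$. This run depends only on $z^j$ and the algorithm's coins.

Consider a query $w$ to a polytope agent, and let $\bar w$ be its projection onto $K_{\{z^j\}}$. By the optimality conditions and Carathéodory's theorem, $w-\bar w$ is a nonnegative combination of at most $n$ normals $y$ whose constraints are tight at $\bar w$. Choose these normals by a fixed rule.

Suppose $b_Z(y)=b_{\{z^j\}}(y)$ for all the chosen normals. Since $\bar w\in K_Z$, the same combination certifies that $\bar w$ is also the projection onto $K_Z$. The value and gradient at $w$ are then the same under $\mathcal P(z^j,Z)$. The other agents are identical in the two instances.

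By Lemma 5(a), each chosen normal violates $b_Z(y)=b_{\{z^j\}}(y)$ with probability at most $J\pi$. Hence, with the same coins, the runs on $\mathcal P_{z^j}$ and $\mathcal P(z^j,Z)$ coincide except with probability $nQJ\pi$.

**Step 3: Disjoint targets.** Let $E_j$ be the closed ball of radius $\sqrt s$ about $z^j$ if $d_H(z^j,z^l)>s$ for all $l\in[J]\setminus\{j\}$. Otherwise let $E_j=\emptyset$. These sets are disjoint. By Step 2 and Lemma 5(b),
$$\mathbb E\,\mathbb P_{\mathcal P(z^j,Z)}(E_j)\ge\tfrac23-(nQ+1)J\pi,$$
where the expectation is over the cluster.

**Step 4: Privacy.** The instances $\mathcal P(z^j,Z)$ and $\mathcal P(z^0,Z)$ differ in at most $\lceil N/\kappa\rceil+sm\le t/2$ agents. By (1) and disjointness, for every cluster,
$$\frac1J\sum_{j=1}^J\mathbb P_{\mathcal P(z^j,Z)}(E_j)\le\frac1{J\sqrt\delta}+\frac1{10}\le\frac15.$$
Combining this with Step 3 gives $(nQ+1)J\pi\ge7/15$. Since $J\le11/\sqrt\delta$, (5) follows. ∎

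*Proof of Theorem 1, part 3.* By Lemma 4 and Theorem 5, inequality (5) applies. Also $n\le D$.

If $m=1$, then $s\ge t/8$ and $D\le5n$. Thus $1+D/R\le1+40\chi\le\chi^7$, which gives $\chi^{s/2}\ge(1+D/R)^{t/112}$.

If $m\ge2$, then $n<16R\le\lfloor N/4\rfloor$. Hence $n=D$ and $m\le32R/D$, so $s\ge tD/(128R)-1$. It follows that
$$\chi^{s/2}\ge2^{tD/(256R)-1/2}\ge(1+D/R)^{t/370}/\sqrt2.\qquad∎$$

### 7.4. Separating Privacy from Robustness

**Proposition 2.** Let $s\ge1$. A deterministic algorithm recovers $z$ exactly from $\mathcal P_z$ with $O(N^2)$ queries, even if any $\lfloor R/4\rfloor$ agents become Byzantine.

Appendix C contains the proof.

**Corollary 1.** For all large $N$, there is a family of instances with $d=N$ and $\kappa=O(1)$, and a value $\delta=e^{-\Theta(N)}$, with the following properties.

1. The exact optimum can be found with $O(N^2)$ queries despite $\Omega(N)$ Byzantine agents.
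2. Every accuracy is attainable under $(1,\delta)$-DP.
3. Every $(1,\delta)$-DP algorithm needs $2^{\Omega(N)}$ queries, even without faults and even to reach error $c\|w^*\|$, where $c>0$ is an absolute constant.

*Proof.* Take $R=\lfloor e^{-16}N/40\rfloor$, $t=R/100$, $\delta=e^{-t}$ and $\kappa=8N/t$. Then $m=1$, $\chi\ge e^{16}$ and $s\ge t/8=\Omega(N)$, while $\|w^*\|\le\sqrt N$.

Proposition 2 gives the first claim, and Theorems 3(c) and 4 give the second. Theorem 5 gives $nQ+1\ge e^{t/2}/24$, which is the third. ∎

The barrier also appears for conventional privacy parameters. With $\epsilon=1$, $\delta=N^{-2}$, $d=\kappa=N$ and $R=\lceil10t\rceil$, exact private optimization is possible but requires $N^{\Omega(\log N)}$ queries.

## 8. Conclusion

With a trusted coordinator, redundancy makes exact optimality compatible with approximate DP and Byzantine faults. When $N\gtrsim\kappa(f+t)$, the combination is achievable in polynomial time in every dimension. When $N\lesssim\kappa t$, it requires extra redundancy and can cost exponentially many gradients, even where robustness alone is cheap.

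The upper and lower exponents match for $f=O(t)$ and $49k\le R\le N/64$, up to a constant factor and the polynomial terms stated above. Two questions remain: whether the factor $\sqrt\delta$ in the lower bound can be removed, and what it costs to protect the agents' views as well as the published model.

## Appendix

### A. Proof of Theorem 2

We use the following theorem of Bun et al. [24]. Let $\epsilon<1/4$ and $\delta\le1/(50N^2)$. Suppose an $(\epsilon,\delta)$-DP algorithm maps every $(a_1,\dots,a_N)\in[V]^N$ to a point of $[\min_ia_i,\max_ia_i]$ with probability at least $3/4$. Then $N=\Omega(\log^*V)$. Assuming almost sure convergence, we build such an algorithm for every $V$, which is a contradiction.

**Step 1: Objectives.** We use nested intervals, as in classical oracle lower bounds [25]. For $\omega\in\{0,1\}^{\mathbb N}$, let $I_0=[-1,1]$. Let $I_{\ell+1}$ be the second or fourth closed fifth of $I_\ell$, according to $\omega_{\ell+1}$. The common point $z(\omega)$ is interior to every $I_\ell$.

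Define $q_\omega'$ to equal $-|I_\ell|/4$ at the left endpoint of each $I_\ell$ and $|I_\ell|/4$ at the right endpoint. Interpolate linearly between consecutive endpoints, set $q_\omega'(z(\omega))=0$, and use slope $1$ outside $I_0$. All slopes are $1$ or $1/3$. Outside $I_\ell$, the derivative depends only on $\omega_1,\dots,\omega_\ell$.

**Step 2: Checkpoints.** Draw $\omega$ uniformly and give $q_\omega$ to every agent. Given the algorithm's coins, only countably many finite histories are possible before $z(\omega)$ is queried. Since $z(\omega)$ has no atoms, it is almost surely never queried.

By this fact and convergence, we can inductively choose integers $0=\ell_1<\ell_2<\cdots$ and times $\tau_j$ with the following property. For each $j$, with probability at least $1-2^{-j}/10$, both of these hold:

- (i) $w_{\tau_j}\in I_{\ell_j+4}$;
- (ii) all queries made before publishing $w_{\tau_j}$ lie outside $I_{\ell_{j+1}}$.

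**Step 3: Reduction.** Given $a_1,\dots,a_N$, draw $\omega$. Give agent $i$ the objective of the sequence that keeps the first $\ell_{a_i}$ digits of $\omega$ and continues with zeros. Output the least $j\le V$ with $w_{\tau_j}\notin I_{\ell_j+4}(\omega)$, or $V$ if there is none. An iterate that is never published counts as outside. This procedure is $(\epsilon,\delta)$-DP.

Couple this run with the run of Step 2, using the same $\omega$ and coins. With probability at least $9/10$, (i) and (ii) hold there for all $j$. The two runs then agree up to $w_{\tau_j}$ for every $j<\min_ia_i$, so the output is at least $\min_ia_i$.

For $j=\max_ia_i$, the run is independent of the digits after position $\ell_j$. Hence $w_{\tau_j}\in I_{\ell_j+4}(\omega)$ with probability at most $1/16$. The procedure therefore succeeds with probability at least $9/10-1/16>3/4$. ∎

### B. Proof of Lemma 3

Let $\Omega=\{w:\|w-w^*\|_\infty\le\rho\}$. Fix a signed coordinate vector $e$, and order points lexicographically, starting with $\langle e,\cdot\rangle$. Let $x(U)$ be the largest point of the nonempty compact set $\Omega\cap C_U$. Call $U$ *bad* if $\langle e,x(U)-w^*\rangle=\rho$. A set that does not pin is bad for one of the $2d$ choices of $e$.

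The points of $\Omega$ larger than $x(U)$ form a convex set disjoint from $C_U$. The sets $C_i$ have a common point. Helly's theorem therefore gives $U_0\subseteq U$ with $|U_0|\le D$ such that $x(U')=x(U)$ whenever $U_0\subseteq U'\subseteq U$.

Let $U$ be a $p$-sample. Form $U'$ by keeping each member of $U$ independently with probability $\theta\in(0,1)$. Then
$$\theta^D\,\mathbb P(U\text{ bad})\le\mathbb P\big(U'\text{ bad},\ x(U')=x(U)\big).$$

If $U'$ is bad, then by (3) the point $x(U')$ lies outside at least $R'$ of the sets $C_i$. For $x(U')=x(U)$, all the corresponding agents must be absent from $U$. Given $U'$, they are absent independently, each with probability $(1-p)/(1-\theta p)$. Thus
$$\mathbb P(U\text{ bad})\le\theta^{-D}\Big(\frac{1-p}{1-\theta p}\Big)^{R'}.$$

- If $D\le R'$, take $\theta=1/2$. Use $1-p/2\ge\sqrt{1-p}$ and $2^D\le(1+D/R')^{R'}$.
- If $D>R'$, take $\theta=D/(D+R')$. Use $\theta^{-D}\le e^{R'}\le(1+D/R')^{2R'}$ and $(1-\theta p)^{-1}\le1+D/R'$.

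In both cases the bound is at most $(1+D/R')^{3R'}(1-p)^{R'/2}$. Summing over the $2d$ signed coordinate vectors proves the lemma. ∎

### C. Proof of Proposition 2

For $0\le h\le r$, put $\xi_h=(n-2r)/(n-2r+2h)$. Since $r\le n/16$, these numbers are positive and strictly decreasing. We claim that if $x\in\{\pm1\}^n$ has $d_H(x,z)=h\le r$, then for $\xi\ge0$,
$$\xi x\in K_{\{z\}}\iff\xi\le\xi_h.\tag{6}$$

Let $d_H(y,x)=j$. Then $\langle y,x\rangle=n-2j$ and $b_{\{z\}}(y)\ge n-2\min\{r,j+h\}>0$.

- If $j\ge r-h$, then $\xi_h(n-2j)\le n-2r$.
- If $j<r-h$, then $\xi_h\le1-2h/(n-2j)$, so $\xi_h(n-2j)\le n-2j-2h$.

Thus $K_{\{z\}}$ contains $0$ and $\xi_hx$, which proves one direction of (6). For the other, obtain $y$ by flipping $r-h$ coordinates on which $x$ and $z$ agree. Its constraint reads $\xi(n-2r+2h)\le n-2r$.

The algorithm first queries every coordinate agent at $0$ and takes the majority sign for each coordinate. Corrupting a coordinate requires at least $m/2$ Byzantine agents. The resulting vertex $x$ therefore has $h=d_H(x,z)\le R/(2m)$. Since $s\ge1$ implies $R/m\ge4$, we have $h+1\le r$.

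A point belongs to $K_{\{z\}}$ exactly when a majority of the polytope agents report a zero gradient there, because most of them are honest. By (6), $r+1$ such tests determine $h$.

If $h>0$, let $x^{(j)}$ be $x$ with coordinate $j$ flipped. By (6) again, $x_j\ne z_j$ exactly when $\xi_{h-1}x^{(j)}\in K_{\{z\}}$. So $n$ further tests recover $z$, and the total number of queries is $O(N^2)$. ∎
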